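# Pruning Random Forests for Prediction on a Nonlinear Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a random forest (RF) can be pruned when the budget concerns the whole distribution of prediction costs. Nan, Wang and Saligrama proved that a linear program minimizes error plus *mean* feature cost exactly. We extend their theorem to every monotone convex risk of the per-example costs, and to the mean of every nondecreasing penalty. To each risk $R$ we attach a constant $\rho(R)$, equal to 1 for the mean, and approximate the best pruning within any larger factor in polynomial time. For all penalties and the standard convex risks, any smaller factor would approximate Vertex Cover within less than two. The threshold is $4/3$ for squared cost, $1/(1-(1-1/k)^k)$ for the costliest $1/k$ of the examples, and $e/(e-1)$ for worst-case cost. We also determine the optimal tradeoff for hard per-example budgets.

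## 1 Introduction

A deployed classifier pays for the features it reads, and the average payment is often the wrong quantity to control. A search engine is judged by its slow responses. A sensor must complete each prediction within an energy allowance. Such applications constrain the tail or the maximum of the cost.

Nan, Wang and Saligrama [1] lower prediction cost by pruning a trained RF. Their main result (Theorem 3.2 of [1]) says that the LP relaxation of their pruning program has integral optimal solutions. Error plus a multiple of the mean cost can therefore be minimized in polynomial time. The argument needs a linear objective. We determine what takes its place when the mean is replaced by a nonlinear risk $R$. Table 1 gives examples.

| Risk of the per-example cost $C$ | Threshold $\rho(R)$ |
|---|---|
| Mean (the case of [1]) | $1$ |
| $\mathbb E\,\varphi(C)$, $\varphi$ concave | $1$ |
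| $\mathbb E\,\varphi(C)$, $\varphi$ not concave | greater than 1, given by Eqn. (5) |
| $\mathbb E\,C^2$ | $4/3$ |
| $(\mathbb E\,C^2)^{1/2}$ | $1/(1-\frac12e^{-3/2})\approx1.126$ |
| Mean of the costliest $1/k$ fraction | $1/(1-(1-1/k)^k)$ |
| Maximum | $e/(e-1)$ |
| Deadline miss rate $\Pr(C>B)$, $B>0$ | $\infty$ |

*Table 1: Approximation thresholds for error plus $\lambda$ times risk. Each entry is both an upper and a lower bound.*

The result has four main features.

(**i**) It contains the theorem of [1]. For the mean, our relaxation is their LP and rounding loses nothing.

(**ii**) Penalties need not be convex or continuous, and acquisition costs may be submodular.

(**iii**) The lower bounds already hold in the model of [1], with two classes and additive feature prices common to all examples.

(**iv**) The lower bounds are reductions from Vertex Cover and from hypergraph coloring. Approximating Vertex Cover within a constant below two is NP-hard under the Unique Games Conjecture [12]. A recent preprint [13] establishes the same statement without the conjecture. Given that statement, all of Table 1 is optimal unless P = NP.

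**Related Work:** The closest results are [1] and its precursor [2]. To our knowledge they remain the strongest guarantees for pruning with shared feature costs, and both concern the mean. Worst-case cost is studied in [3] for growing individual trees. Later work on pruning [4, 5, 6] addresses depth, size or fidelity.

Our rounding uses level sets of the Lovász extension [7], a standard device. Discarding the low thresholds gives the factor $e/(e-1)$ in scheduling with rejection [9], and a bicriteria bound like that of Theorem 3.3 for unbalanced cuts [10]. Our constants for moments coincide with Roughgarden's price of anarchy bounds [11]. LP gaps are known to match Unique Games hardness for strict monotone constraint problems [18]. Our reductions borrow a deletion argument for graph products (see Tóth [16]) and set designs in the style of Nisan and Wigderson [17]. The contributions here are the general threshold, the relaxation for nonconvex penalties, and the matching lower bounds.

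## 2 Learning with Risk Constraints

A *risk* assigns a number $R(x)\ge0$ to each vector $x\in\mathbb R_+^n$, for every $n$. It is nondecreasing in each entry and depends only on the empirical distribution of the entries. Given a forest, $N$ examples and $\lambda>0$, we seek a pruning $P$ minimizing

$$F(P)=\mathrm{err}(P)+\lambda R\big(C_1(P),\dots,C_N(P)\big),\tag{1}$$

where $C_i(P)$ is the cost of predicting on example $i$. We treat two families.

- A *convex risk* is convex in $x$ and computable to any number of digits in polynomial time.
- A *penalty risk* is $R(x)=\frac1n\sum_i\varphi(x_i)$, where $\varphi\ge0$ is nondecreasing and maps rationals to rationals in polynomial time.

The risk is fixed. For $\rho\ge1$, a *$\rho$-approximation* returns $P$ with $F(P)\le\rho\min F+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

For the lower bounds, call a risk *regular* if it has two further properties.

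- *Continuity.* For every $L,\varepsilon>0$ there is $\delta>0$, independent of $n$, such that $x,x'\in[0,L]^n$ and $\frac1n\|x-x'\|_1\le\delta$ imply $|R(x)-R(x')|\le\varepsilon$.
- *Mixing.* The risk of a concatenation of equally long vectors is at least the average of their risks.

Continuous penalties, normalized $\ell_p$ norms and tail means are regular. The maximum has the mixing property only.

**Our approach:** A fractional pruning is an average of nested prunings, so we measure how $R$ behaves along nested cost vectors. A *chain* is a coordinatewise nonincreasing step function $x:(0,1]\to\mathbb R_+^n$. Let $\alpha(R)$ be the least $a\in[0,1]$ such that

$$\int_a^1R(x(\theta))\,d\theta\ \le\ R\Big(\int_0^1x(\theta)\,d\theta\Big)\quad\text{for all chains of all dimensions.}\tag{2}$$

Set $\rho(R)=1/(1-\alpha(R))$.

A second form will be useful. Every nonincreasing step function $g\ge0$ satisfies

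$$\int_a^1g=\max_{\tau\ge0}\Big[\int_0^1\min(g,\tau)-a\tau\Big].\tag{3}$$

Indeed, the bracket never exceeds the left side, and equality holds at $\tau=g(a)$, where $g(0)$ means $\max g$. Hence

$$\alpha(R)=\sup_{\tau>0,\ x}\ \frac1\tau\Big[\int_0^1\min\{R(x(\theta)),\tau\}\,d\theta-R\Big(\int_0^1x\Big)\Big].\tag{4}$$

## 3 Pruning with Risks

This section sets up the relaxation and states the main theorem.

**Pruning parametrization:** Let $\mathcal H$ be the set of internal nodes of the $T$ trees. We identify a pruning with the set $P\subseteq\mathcal H$ of splits it keeps. The prunings are exactly the sets closed under taking ancestors.

**Pruning error:** As in [1], $e_h$ counts the examples reaching node $h$ that disagree with its majority label. The error $\mathrm{err}(P)$ is the sum of $e_h/(NT)$ over the leaves of the pruned forest. Keeping a split replaces $e_h$ by the sum over its children. Thus the error is affine in the indicator vector $\mathbf 1_P$, and it is nonnegative on prunings.

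**Pruning cost:** Let $\mathcal H_i$ be the internal nodes that example $i$ visits in the full forest. Let $A_i(P)$ be the features tested in $P\cap\mathcal H_i$. We put

$$C_i(P)=c(A_i(P))+\kappa\,|P\cap\mathcal H_i|.$$

Here $\kappa\ge0$ prices computation, and $c\ge0$ is monotone, submodular and efficiently computable. All costs are multiples of a given rational unit. In [1], $c(A)=\sum_{k\in A}c_k$. The formula defines $C_i$ on all subsets of $\mathcal H$, where it is monotone and submodular.

**Putting it together:** Let $Y$ consist of the $y\in[0,1]^{\mathcal H}$ with $y_h\le y_{\mathrm{parent}(h)}$ for every non-root $h$. For $y\in Y$ and $\theta\in(0,1]$, the set $P_\theta=\{h:y_h\ge\theta\}$ is a pruning. The Lovász extension of a set function $f$ is

$$\hat f(y)=\int_0^1f(P_\theta)\,d\theta.$$

It satisfies $\hat f(\mathbf 1_P)=f(P)$, and it is convex when $f$ is submodular [7]. We relax (1) to

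$$\min_{y\in Y}\ \widehat{\mathrm{err}}(y)+\lambda R\big(\hat C_1(y),\dots,\hat C_N(y)\big).\tag{CP}$$

For additive costs, feature $k$ contributes to $\hat C_i(y)$ its price times the largest $y_h$ among the nodes of $\mathcal H_i$ that test it. For the mean, (CP) is therefore the LP of [1]. To see this, let $y_h$ be one minus the sum of their leaf variables from the root to $h$, and give their feature variables the least feasible values.

**Lemma 3.1.** *For every risk $R$ and every $y\in Y$, the objective of (CP) at $y$ is at least $(1-\alpha(R))\min_\theta F(P_\theta)$.*

**Proof.** Write $\alpha=\alpha(R)$. The cost vectors $(C_i(P_\theta))_i$ form a chain with integral $(\hat C_i(y))_i$. By (2) and the nonnegativity of the error,

$$(1-\alpha)\min_\theta F(P_\theta)\le\int_\alpha^1F(P_\theta)\,d\theta\le\widehat{\mathrm{err}}(y)+\lambda R\big((\hat C_i(y))_i\big).\qquad\square$$

The mean has $\alpha=0$, which recovers Theorem 3.2 of [1]. Our main result says that the general factor can be reached efficiently and cannot be improved.

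**Theorem 3.2.** *Let $R$ be a convex risk or a penalty risk.*

*(a) There is a deterministic $\rho$-approximation for every $\rho>\rho(R)$. For convex $R$ with finite $\rho(R)$, one can take $\rho=\rho(R)$. For a concave penalty, an optimal pruning can be found in polynomial time.*

*(b) If $R$ is convex and regular, or is the maximum, the integrality gap of (CP) is exactly $\rho(R)$.*

*(c) If $R$ is regular or is any penalty risk, a $\rho$-approximation with $\rho<\rho(R)$ yields a polynomial-time approximation of Vertex Cover within a constant below two. If $R$ is the maximum, it implies P = NP.*

*The lower bounds hold for binary trees, two classes, additive costs and $\kappa=0$.*

The same methods settle the tradeoff for hard budgets.

**Theorem 3.3.** *Fix a rational $\beta>1$. Suppose budgets $B_i$ are given and some pruning meets all of them. Let $P^*$ be such a pruning of least error. In polynomial time one can find $P$ with*

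$$C_i(P)\le\beta B_i\ \text{ for all } i,\qquad \mathrm{err}(P)\le\frac{\beta}{\beta-1}\,\mathrm{err}(P^*).$$

*Unless P = NP, no smaller constant can replace $\beta/(\beta-1)$, even for additive costs and equal budgets.*

Section 4 proves the algorithmic statements. The lower bounds are proved in the Appendix. Their idea is to hide in a forest one pruning that behaves like the *average* of a chain, while any pruning that can be found efficiently does essentially no better than the best *member* of the chain.

## 4 A Threshold Algorithm

> **Algorithm 1: ThresholdPrune**
>
> 1. Minimize a convex relaxation over $Y$: (CP) for a convex risk, or (CP′) below for a penalty risk.
> 2. Form the at most $|\mathcal H|+1$ distinct prunings $P_\theta$.
> 3. Return the one with the smallest $F$.

**Convex risks:** Since $R$ is convex and nondecreasing, (CP) is a convex program. The ellipsoid method solves it to any additive accuracy in polynomial time [8]. Lemma 3.1 then gives the factor $\rho(R)$.

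**Concave penalties:** A nondecreasing concave function of a monotone submodular function is submodular. So $F$ is submodular. Prunings are closed under union and intersection, and $F$ can be minimized exactly over them [8].

**General penalties:** Now (CP) need not be convex. We instead bound $\varphi$ from below by a maximum of concave functions, and take the Lovász extension of each.

Given $\rho>\rho(R)$, fix rationals $a\in(\alpha(R),1)$ and $\eta>0$ with $(1+\eta)/(1-a)\le\rho$. For a small rational $\gamma>0$, let $\Gamma$ consist of $0$ and the numbers $\gamma(1+\eta)^j$, $j\ge0$, that are at most $\varphi(\max_iC_i(\mathcal H))$. Its size is polynomial in the input size and $\log(1/\gamma)$.

For $\sigma\in\Gamma$, binary search finds the least nonnegative multiple $b_\sigma$ of the cost unit with $\varphi(b_\sigma)\ge\sigma$. Put $\varphi_\Gamma(v)=\max\{\sigma\in\Gamma:b_\sigma\le v\}$. Then $\varphi_\Gamma\le\varphi$ everywhere, and $\varphi\le(1+\eta)\varphi_\Gamma+\gamma$ at every attainable cost.

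For $\tau\in\Gamma$, let $\psi_\tau$ be the upper concave hull of the points $(b_\sigma,\sigma)$ with $\sigma\le\tau$, continued horizontally to the right. It is concave and nondecreasing, and

$$\min(\varphi_\Gamma,\tau)\ \le\ \psi_\tau\ \le\ \varphi+a\tau.$$

The first inequality is immediate. For the second, $\psi_\tau(v)\le\mathbb E\min(\varphi(X),\tau)$ for some $X$ with mean $v$ and at most two values. Apply (4) to the scalar chain with the distribution of $X$.

Define the convex functions $\Phi_i(y)=\max_{\tau\in\Gamma}\big[\widehat{\psi_\tau\circ C_i}(y)-a\tau\big]$, and solve

$$\min_{y\in Y}\ \widehat{\mathrm{err}}(y)+\frac\lambda N\sum_i\Phi_i(y).\tag{CP′}$$

The upper bound on $\psi_\tau$ gives $\Phi_i(\mathbf 1_P)\le\varphi(C_i(P))$, so the optimum is at most $\min F$.

Next let $g_i(\theta)=\varphi_\Gamma(C_i(P_\theta))$. The lower bound on $\psi_\tau$, with (3) at $\tau=g_i(a)\in\Gamma$, gives $\Phi_i(y)\ge\int_a^1g_i$. Therefore

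$$(1-a)\min_\theta F(P_\theta)\le\int_a^1F(P_\theta)\,d\theta\le(1+\eta)\Big[\widehat{\mathrm{err}}(y)+\frac\lambda N\sum_i\Phi_i(y)\Big]+\lambda\gamma.$$

Taking $\gamma$ and the optimization tolerance small enough proves Theorem 3.2(a). $\square$

**Hard budgets:** Minimize $\widehat{\mathrm{err}}(y)$ over $y\in Y$ subject to $\hat C_i(y)\le B_i$. This is an LP with a polynomial-time separation oracle [7, 8], and its value is at most $\mathrm{err}(P^*)$. Monotonicity gives $\theta C_i(P_\theta)\le\hat C_i(y)$, so every $\theta\ge1/\beta$ respects the enlarged budgets. The average error over these thresholds is at most $\widehat{\mathrm{err}}(y)/(1-1/\beta)$. This proves the first part of Theorem 3.3. $\square$

## 5 Examples

We now compute the entries of Table 1. Integrals without limits are over $(0,1]$.

**Penalties:** For every nondecreasing $\varphi\not\equiv0$,

$$\alpha=\sup\ \frac{t\varphi(v_1)+(1-t)\varphi(v_0)-\varphi(tv_1+(1-t)v_0)}{\varphi(v_1)},\tag{5}$$

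where $0\le v_0<v_1$, $t\in[0,1]$ and $\varphi(v_1)>0$.

Call the right side $\alpha'$. Two-valued scalar chains in (4), with $\tau=\varphi(v_1)$, give $\alpha\ge\alpha'$.

Conversely, (2) is an average over coordinates, so scalar chains suffice. By (3), we need $\mathbb E\min(\varphi(X),\tau)-\varphi(\mathbb EX)\le\alpha'\tau$ for every finitely supported $X$. Its distribution is a mixture of distributions with the same mean and at most two values. We may thus assume that $X$ equals $v_1$ with probability $t$ and $v_0$ otherwise.

For $\tau\le\varphi(v_0)$ the left side is zero. For $\varphi(v_0)\le\tau\le\varphi(v_1)$, its ratio to $\tau$ is

$$t-\frac{\varphi(\mathbb EX)-(1-t)\varphi(v_0)}{\tau},$$

which is nondecreasing in $\tau$. For larger $\tau$ the left side is constant. So it suffices to check $\tau=\varphi(v_1)$, and (5) follows.

In particular, $\alpha=0$ exactly when $\varphi$ is concave. For $\varphi(v)=v^p$ with $p>1$, scale to $v_1=1$. The highest chord has $v_0=0$, so $\alpha=\max_t(t-t^p)=(p-1)p^{-p/(p-1)}$. For the deadline miss rate, $v_0=0$, $v_1\downarrow B$ and $t=B/v_1$ give $\alpha=1$.

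**Tail means:** For an integer $k\ge2$, the mean of the costliest $1/k$ fraction is

$$R(x)=\min_{t\ge0}\Big[t+\frac kn\sum_i(x_i-t)_+\Big].$$

Put $\sigma=1-1/k$. We show that $\alpha=\sigma^k$.

Take $k$ coordinates $x_j(\theta)=\sigma^{-j}\mathbf 1[\theta\le\sigma^j]$, $0\le j<k$. Each has integral 1, and in dimension $k$ the risk is the maximum. Hence $\int_{\sigma^k}^1R(x(\theta))\,d\theta=k(1-\sigma)=1=R(\int x)$. The integrand is positive below $\sigma^k$, so $\alpha\ge\sigma^k$.

For the converse, any scalar chain $f$ with integral $\mu$ satisfies

$$\int\big(f(\theta)-t\sigma/\theta\big)_+\,d\theta\le t(1-\sigma+\sigma\ln\sigma)+(\mu-t)_+.$$

If $\mu\le t$, write $f$ as a convex combination of functions $(\mu/s)\mathbf 1[\theta\le s]$. Each contributes at most $t\int_{\sigma s}^s(1/s-\sigma/\theta)\,d\theta$, which is the first term. If $\mu>t$, apply this to $(t/\mu)f$; the remainder has integral $\mu-t$.

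Now bound $R(x(\theta))$ by using $t\sigma/\theta$ in its defining minimum. With $\mu_i=\int x_i$,

$$\int_{\sigma^k}^1R(x(\theta))\,d\theta\le-kt\sigma\ln\sigma+kt(1-\sigma+\sigma\ln\sigma)+\frac kn\sum_i(\mu_i-t)_+=t+\frac kn\sum_i(\mu_i-t)_+.$$

Minimizing over $t$ gives (2).

**Worst-case cost:** Every chain has $x(\theta)\le\theta^{-1}\int x$, and $\int_{1/e}^1d\theta/\theta=1$. So $\alpha\le1/e$ for every positively homogeneous risk. For the maximum, the chains above give $\alpha\ge(1-1/k)^k$ for all $k$. Hence $\alpha=1/e$.

**Norms:** For $R(x)=(\frac1n\sum_ix_i^p)^{1/p}$ with $p>1$,

$$\alpha=\Big(1-\frac1p\Big)\exp\Big(\frac1p-p^{1/(p-1)}\Big).$$

To see this, scale to $\tau=1$ in (4). A scalar chain satisfies

$$\Big(\int f\Big)^p=\int p\Big(\int_0^\theta f\Big)^{p-1}f(\theta)\,d\theta\ge\int p\,\theta^{p-1}f^p.$$

Thus $g=\min(R(x(\cdot)),1)$ obeys $R(\int x)^p\ge\int p\,\theta^{p-1}g^p$. Every nonincreasing step function $g$ with values in $[0,1]$ arises with equality, from a chain whose coordinates have the form $b\,\mathbf 1[\theta\le s]$.

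For $g\not\equiv0$, choose $s\in(0,1]$ so that $g_s=\min(1,s/\theta)$ has the same integral as $g$. Convexity, together with $g\le g_s$ on $(0,s]$, gives

$$\theta^{p-1}(g^p-g_s^p)\ge p(\theta g_s)^{p-1}(g-g_s)\ge ps^{p-1}(g-g_s).$$

So $g_s$ minimizes $\int\theta^{p-1}g^p$ for the given integral, and step functions approach it. Writing $s=e^{-\xi}$, we get

$$\alpha=\max_{\xi\ge0}e^{-\xi}\big[1+\xi-(1+p\xi)^{1/p}\big].$$

With $r=(1+p\xi)^{1/p}$, the derivative is $e^{-\xi}\xi(pr^{1-p}-1)$. The maximum is at $r=p^{1/(p-1)}$ and $\xi=r-1/p$, which gives the formula.

### 5.1 Discussion & Concluding Comments

(**i**) *Exactness.* Given [13] and P ≠ NP, the exact solvability found in [1] extends to a penalty precisely when it is concave. Every other penalty has a threshold strictly above one.

(**ii**) *Scope.* As in [1], error is averaged over the trees and costs are measured on the given sample. The lower bounds concern arbitrary input forests, so forests grown by a particular rule may be easier. For convex risks that are neither regular, penalties nor the maximum, we prove only the upper bound.

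## 6 Appendix

### 6.1 From Chains to Forests

Let $R$ be regular or the maximum, and let $1\le\rho<\rho(R)$. By (4), some chain $x$ and some $\tau>0$ satisfy

$$\int\big(\tau-R(x(\theta))\big)_+\,d\theta+R\Big(\int x\Big)<\tau/\rho.$$

For a large $m=2^q$, put $x^0=0$ and $x^\ell=x((m+1-\ell)/m)$ for $1\le\ell\le m$. Put $E_\ell=(\tau-R(x^\ell))_+$. Round the $x^\ell$ down to a fine rational grid, then recompute the $E_\ell$ and round them up. Let $\bar x$ and $\bar E$ be the averages over $\ell=1,\dots,m$. Since $R$ is continuous in any fixed dimension, we obtain

$$E_\ell+R(x^\ell)\ge\tau\quad(0\le\ell\le m),\qquad\bar E+R(\bar x)<\tau/\rho.\tag{6}$$

We call any rational data $0=x^0\le\dots\le x^m$ and $E_0\ge\dots\ge E_m\ge0$ a *profile*. It is a constant of the reduction. Let $L\ge1$ bound the entries of $x^m$.

A *test system* has a set $U$ of items and a list of blocks. Each block is a nonempty list of nonempty subsets of $U$. A *row* is a pair $j=(Q,\iota)$ of a block and a coordinate of the profile. For $d:U\to\{0,\dots,m\}$, write $d(W)=\max_{u\in W}d(u)$ and define

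$$E(d)=\operatorname*{avg}_{u\in U}E_{d(u)},\qquad D_{(Q,\iota)}(d)=\operatorname*{avg}_{W\in Q}x_\iota^{d(W)},\qquad G(d)=E(d)+R(D(d)).$$

Each row has its own costs here. In a forest, however, every example reaching a node pays the same price for its feature. The next lemma overcomes this difference.

**Lemma 6.1.** *Fix a profile and $\delta>0$. From a test system one can construct in polynomial time a binary forest with additive costs, a two-class sample with equally many examples per row, and a rational $\lambda>0$, with these properties.*

*(a) For every $d$, some pruning has error $\lambda E(d)$ and costs at most $D_j(d)+\delta$ on every example of row $j$.*

*(b) From any pruning $P$ one can compute $d$ with $\mathrm{err}(P)\ge\lambda(E(d)-\delta)$, such that $(D_j(d)-C_i(P))_+$ averages at most $\delta$ over the examples $i$ of each row $j$.*

**Proof.** Choose small positive rationals $\gamma,\eta$ and an integer $r$ with

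$$\gamma E_0\le\delta,\qquad\eta E_0<\tfrac12,\qquad L\big((1-\gamma)^r+\eta E_0\big)\le\delta.$$

Let $J$ be the number of rows. Let $s$ be the least positive integer with $2^s\ge J\max(1,r^2L/\delta)$, and put $\nu=10s$.

A Hamming ball of radius $s$ in $\{0,1\}^\nu$ has at most $2^{5s}$ points. Greedy selection therefore finds $J$ words at pairwise distance at least $s$. Append to each word its complement, and let $I_j\subseteq[2\nu]$ be the support of the $j$th result. Then $|I_j|=\nu$, and $|I_j\setminus I_{j'}|\ge s$ for $j\ne j'$.

*Features.* A *charge* of row $j=(Q,\iota)$ is a triple $k=(j,W,\ell)$ with $W\in Q$ and $1\le\ell\le m$. Its weight is $\omega_k=(x_\iota^\ell-x_\iota^{\ell-1})/|Q|$. It is *active* if $d(W)\ge\ell$. The active charges of row $j$ weigh $D_j(d)$ in total.

For each charge $k$ of row $j$, and each $r$-tuple $\mathbf b$ of strings in $\{0,1\}^{[2\nu]\setminus I_j}$, create a feature $(k,\mathbf b)$ of price $\omega_k2^{-r\nu}$. These features equal zero on all examples. All other features used below are binary and free.

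*Examples.* For each row $j$ and each $r$-tuple $\mathbf a$ of strings in $\{0,1\}^{I_j}$, create the same constant number of copies of an example $(j,\mathbf a)$. Put $E_{m+1}=0$. For $1\le\ell\le m+1$, a fraction $\eta(E_{\ell-1}-E_\ell)$ of the copies get tag $\ell$ and label 1. The rest get tag 0 and label 0.

*Trees.* There is one tree for each $(u,z)\in U\times\{0,1\}^{2\nu}$. Example $(j,\mathbf a)$ *enters* it if $z|_{I_j}$ occurs in $\mathbf a$. The root tests this condition with a free feature. Examples that do not enter go to a free split that separates the labels.

Entering examples follow a path of $m$ stages. Stage $\ell$ first tests every feature $((j',W,\ell),\mathbf b)$ for which $u\in W$ and $z|_{[2\nu]\setminus I_{j'}}$ occurs in $\mathbf b$. It ends with a free split that sends tag $\ell$ to a leaf. The construction has polynomial size, since $r$ is constant and $\nu=O(1+\log J)$.

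*Error.* In each row and each tag, a fraction $\pi=1-(1-2^{-\nu})^r$ of the examples enter a given tree. Label 0 is the majority at the root and along the path. Put $\lambda=\pi\eta$. A pruned tree with exactly $\ell$ complete stages misclassifies the entering examples with tags above $\ell$, so its error is at least $\lambda E_\ell$. Equality holds if the root and the split for non-entering examples are kept.

*Proof of (a).* In tree $(u,z)$, keep those two splits and the first $d(u)$ stages. An example $(j,\mathbf a)$ acquires only features of active charges. It thus pays at most $D_j(d)$ for the features of its own row.

It can acquire a feature $(k,\mathbf b)$ of another row $j'$ only if an entry of $\mathbf a$ agrees with an entry of $\mathbf b$ on $I_j\setminus I_{j'}$. At most a fraction $r^22^{-s}$ of the tuples $\mathbf b$ allow this. The other rows therefore add at most $JLr^22^{-s}\le\delta$.

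*Proof of (b).* Let $d(u)$ be the largest $\ell$ such that at least a fraction $\gamma$ of the trees $(u,z)$ keep $\ell$ or more complete stages. Less than a fraction $\gamma$ keep more than $d(u)$ stages. Hence $\mathrm{err}(P)\ge\lambda(1-\gamma)E(d)\ge\lambda(E(d)-\delta)$.

Let $k=(j,W,\ell)$ be active, and take $u\in W$ with $d(u)\ge\ell$. For uniform $\mathbf a$ and $\mathbf b$, joining corresponding entries gives $r$ independent uniform strings $z$. With probability at least $1-(1-\gamma)^r$, one of these trees $(u,z)$ keeps stage $\ell$. In that event the tag-0 copies of $(j,\mathbf a)$ acquire $(k,\mathbf b)$.

So the total price of the active features of row $j$ that an example of that row misses averages at most $L((1-\gamma)^r+\eta E_0)\le\delta$. This total bounds $(D_j(d)-C_i(P))_+$. $\square$

Below, $o(1)$ tends to zero with $\delta$, uniformly over test systems. Lemma 6.1 gives

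$$F(P)/\lambda\le G(d)+o(1)\ \text{ in (a)},\qquad F(P)/\lambda\ge G(d)-o(1)\ \text{ in (b)}.\tag{7}$$

For regular risks this follows from monotonicity and continuity, applied in (b) to the vector with entries $\min(C_i(P),D_j(d))$. For the maximum, (a) is immediate, and in (b) each row has an example of cost at least $D_j(d)-\delta$.

### 6.2 Hiding the Average of a Chain

Take a graph on a vertex set $V$, together with a perfect matching. The *density* of a set is its share of the ground set. Recall that $m=2^q$, and let the items be $U=V^q$.

A *cell* is a Cartesian product of $q$ matching edges. The cells partition $U$ into sets of size $m$. For $w\in U$, let

$$W(w)=\{u\in U:\ u_h\text{ is adjacent to }w_h\text{ for all }h\in[q]\}.$$

Each cell $Q$ gives the block $(W(w))_{w\in Q}$.

**Lemma 6.2.** *Let $R$ be regular and let the profile satisfy (6).*

*(a) If the graph has an independent set of density at least $\frac12-\delta$, then some $d$ has $G(d)\le\bar E+R(\bar x)+o(1)$.*

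*(b) From any $d$ with $G(d)<\tau-mq\delta E_0$, one can find in polynomial time an independent set of density greater than $\delta$. This part also holds for the maximum.*

**Proof of (a).** Let $I$ be the independent set, and put

$$d(u)=1+\sum_{h=1}^q2^{h-1}\mathbf 1[u_h\in I].$$

If $u\in W(w)$ and $u_h\in I$, then $w_h\notin I$. Hence $d(W(w))\le m+1-d(w)$.

At least a fraction $1-2\delta$ of the matching edges meet $I$, each in one endpoint. So in at least a fraction $1-2q\delta$ of the cells, all $q$ edges do. On such a cell, $d$ is a bijection onto $\{1,\dots,m\}$. There, $E_{d(u)}$ averages $\bar E$, and the cost vector $D_{(Q,\cdot)}(d)$ is at most $\bar x$. The other cells have errors at most $E_0$ and costs at most $L$. Monotonicity and continuity finish the proof.

**Proof of (b).** Fix $\ell\in\{1,\dots,m\}$ and let $A_0=\{u:d(u)\ge\ell\}$. For $h=1,\dots,q$, let $A_h$ consist of the $u\in A_{h-1}$ whose $h$th coordinate can be replaced by a neighbor to give another point of $A_{h-1}$.

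On any line in direction $h$, the points of $A_{h-1}\setminus A_h$ form an independent set of the graph. If one of these sets has density greater than $\delta$, return it. Suppose this never happens, for any $\ell$. Then $A_0\setminus A_q$ has density at most $q\delta$. We derive a contradiction.

If $u\in A_h$ and $S\subseteq[h]$, some point of $A_0$ is obtained from $u$ by replacing exactly the coordinates in $S$ by neighbors. This follows by induction on $h$: change coordinate $h$ first if $h\in S$, staying inside $A_{h-1}$.

Now take $u\in A_q$ and any $w$ in its cell, and let $S=\{h:w_h=u_h\}$. Outside $S$, the vertex $u_h$ is matched to $w_h$. So the resulting point of $A_0$ lies in $W(w)$, and $d(W(w))\ge\ell$.

Put $\ell(Q)=\min_{w\in Q}d(W(w))$. A union bound over $\ell$ shows that all but a fraction $mq\delta$ of the items satisfy $d(u)\le\ell(Q)$ for their cell $Q$. Hence

$$E(d)\ge\operatorname*{avg}_QE_{\ell(Q)}-mq\delta E_0.$$

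Also $D_{(Q,\cdot)}(d)\ge x^{\ell(Q)}$. Monotonicity, mixing and (6) give

$$G(d)\ge\operatorname*{avg}_Q\big[E_{\ell(Q)}+R(x^{\ell(Q)})\big]-mq\delta E_0\ge\tau-mq\delta E_0,$$

a contradiction. $\square$

### 6.3 Proof of Theorem 3.2(b) and (c)

**Integrality gap:** Lemma 3.1 gives the upper bound. For the lower bound, take $1\le\rho<\rho(R)$ and a profile satisfying (6). Use a complete graph of even order at least $1/\delta$. By Lemma 6.2(b) and (7), every pruning has $F/\lambda\ge\tau-o(1)$.

Apply Lemma 6.1(a) to the constant assignments $d\equiv1,\dots,d\equiv m$, and let $y$ be the average of the resulting indicator vectors. Then $\widehat{\mathrm{err}}(y)=\lambda\bar E$. By convexity, $\hat C_i(y)\le\bar x_\iota+\delta$ on row $(Q,\iota)$. So (CP) has value at most $\lambda(\bar E+R(\bar x)+o(1))$. By (6), the gap exceeds $\rho$ for small $\delta$.

**Regular risks:** Suppose a $\rho$-approximation exists with $\rho<\rho(R)$. Consider a graph with a perfect matching and an independent set of density at least $\frac12-\delta$. Build its forest and run the algorithm with $\varepsilon=\lambda\delta$. By Lemma 6.2(a) and (7), we obtain $d$ with

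$$G(d)\le\rho\big(\bar E+R(\bar x)\big)+o(1).$$

By (6), this is less than $\tau-mq\delta E_0$ for a sufficiently small constant $\delta$. Lemma 6.2(b) then finds an independent set of density greater than $\delta$.

Next take any graph with an independent set of density at least $(1-\delta)/2$, and compute a maximal matching. The unmatched vertices are independent. If their density is below $\delta/2$, the preceding procedure applies to the subgraph on the matched vertices. In either case we find an independent set of density at least $\delta/2$.

By the Nemhauser–Trotter theorem [15], approximating Vertex Cover within a given factor reduces to graphs in which every cover contains at least half the vertices. On such a graph, output the complement of the independent set found, or all vertices if none is found.

If an independent set of density $(1-\delta)/2$ exists, the ratio is at most $2-\delta$. Otherwise it is at most $2/(1+\delta)$. Both are constants below two.

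**Discontinuous penalties:** Given $\rho<\rho(R)$, Eqn. (5) supplies $v_0<v_1$ and $t\in(0,1)$ such that, with $\tau=\varphi(v_1)$,

$$(1-t)(\tau-\varphi(v_0))+\varphi(tv_1+(1-t)v_0)<\tau/\rho.$$

Choose a dyadic $t'<t$ close to $t$, and then $\zeta>0$ with $3\zeta\le(t-t')(v_1-v_0)$. Extend $\varphi$ by zero to negative arguments. Let $\varphi_-(v)$ and $\varphi_+(v)$ be its averages over $[v-\zeta,v]$ and $[v,v+\zeta]$. Both are continuous and nondecreasing, and

$$\varphi(v-\zeta)\le\varphi_-(v)\le\varphi(v)\le\varphi_+(v)\le\varphi(v+\zeta).$$

Use a scalar profile. The top fraction $t'$ of the levels $1,\dots,m$ take a rational value in $[v_1+\zeta,v_1+2\zeta]$. The others take one in $[v_0+\zeta,v_0+2\zeta]$. Let $E_\ell$ be $(\tau-\varphi_-(x^\ell))_+$, rounded up finely.

The first part of (6) now holds for $\varphi_-$, and the second for $\varphi_+$. Parts (a) of the two lemmas do not use (6), and parts (b) use only its first part. Run the argument for regular risks with $\varphi_+$ in parts (a) and $\varphi_-$ in parts (b). The objective for $\varphi$ lies between the two, so the same conclusion follows.

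**The maximum:** We use the following theorem of Guruswami and Lee [14]. *For every $\delta>0$ and integers $t,m\ge2$, it is NP-hard to distinguish two cases for a $tm$-uniform hypergraph:*

- *Yes: some $m$-coloring of the vertices has every color at least $t-1$ times in every edge.*
- *No: every vertex set of density at least $\delta$ contains an edge.*

Take $t\ge L/\delta$. Let the items be the vertices. Each edge gives the block consisting of its singletons.

In the Yes case, number the colors $1,\dots,m$ by nondecreasing class size, and let $d(u)$ be the color of $u$. The $E_\ell$ are nonincreasing, so Chebyshev's sum inequality gives $E(d)\le\bar E$. Every row has

$$D_{(Q,\iota)}(d)\le\frac{(t-1)m\,\bar x_\iota+mL}{tm}\le\bar x_\iota+\delta.$$

In the No case, given $d$, let $\ell$ be the largest level for which $\{d\ge\ell\}$ has density at least $\delta$. This set contains an edge, so $\max D(d)\ge\max x^\ell$. Also $E(d)\ge(1-\delta)E_\ell$. Hence $G(d)\ge\tau-\delta E_0$.

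By (6) and (7), a $\rho$-approximation distinguishes the two cases when $\delta$ is small. This completes the proof of Theorem 3.2. $\square$

### 6.4 Proof of the Lower Bound in Theorem 3.3

Let $\rho<\beta/(\beta-1)$. Choose a positive rational $p<1/\beta$ with $\rho(1-p)<1$, and $m\ge2$ with $pm$ an integer. Use the scalar profile with $(x^\ell,E_\ell)=(1,0)$ on the top $pm$ levels and $(0,1)$ on the others.

Build the forest for the hypergraph test system above, and give every example the budget $B=p+2\delta$. Choose $\delta$ so small that $\beta B<1-\delta$ and $\rho(1-p)<1-2\delta$.

In the Yes case, Lemma 6.1(a) gives a pruning within budget whose error is at most $\lambda(1-p)$. An algorithm with error factor $\rho$ must then return a pruning with all costs at most $\beta B$ and error below $\lambda(1-2\delta)$.

In the No case, no such pruning exists. Indeed, if all costs are below $1-\delta$, the assignment from Lemma 6.1(b) has $D_j(d)<1$ in every row. The vertices on the top $pm$ levels then contain no edge, so their density is below $\delta$. Hence the error is at least $\lambda(1-2\delta)$.

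Checking the algorithm's output therefore distinguishes the two cases. $\square$

## References

[1] F. Nan, J. Wang, V. Saligrama. Pruning random forests for prediction on a budget. NIPS 2016. arXiv:1606.05060.

[2] F. Nan, J. Wang, V. Saligrama. Optimally pruning decision tree ensembles with feature cost. arXiv:1601.00955.

[3] F. Nan, J. Wang, V. Saligrama. Feature-budgeted random forest. ICML 2015.

[4] B. Liu, R. Mazumder. ForestPrune: Compact depth-controlled tree ensembles. arXiv:2206.00128.

[5] Y. Emine, A. Forel, I. Malek, T. Vidal. Free lunch in the forest: Functionally-identical pruning of boosted tree ensembles. arXiv:2408.16167.

[6] J. Harviainen, F. Sommer, M. Sorge, S. Szeider. Optimal decision tree pruning revisited: Algorithms and complexity. arXiv:2503.03576.

[7] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

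[8] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] H. Hoogeveen, M. Skutella, G. Woeginger. Preemptive scheduling with rejection. *Mathematical Programming*, 2003.

[10] A. Hayrapetyan, D. Kempe, M. Pál, Z. Svitkina. Unbalanced graph cuts. ESA 2005.

[11] T. Roughgarden. The price of anarchy is independent of the network topology. *JCSS*, 2003.

[12] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 2008.

[13] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[14] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018. ECCC TR14-043.

[15] G. Nemhauser, L. Trotter. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 1975.

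[16] Á. Tóth. Answer to a question of Alon and Lubetzky about the ultimate categorical independence ratio. *J. Combinatorial Theory B*, 2014.

[17] N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

[18] A. Kumar, R. Manokaran, M. Tulsiani, N. Vishnoi. On LP-based approximability for strict CSPs. SODA 2011.
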